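\documentclass[10pt,final]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,enumerate,cite}

\def\r{\mathbb R}
\def\V{\mathcal V}
\def\g{\mathcal G}
\def\ve{\varepsilon}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\title{Consensus Algorithms That Tolerate Outages\\ Also Tolerate Delays of Bounded Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear averaging algorithms over time-varying directed graphs and ask when a convergence criterion proved without delays survives communication delays. Call a network outage-tolerant if, however it is switched on and off as a whole, the undelayed algorithm brings to agreement every two agents that still interact persistently. We prove that in such a network this agreement survives bounded multiplicative errors in the weights and all delays of bounded load, and that all trajectories have finite length. Bounded load means that the integral of each link's weight over that link's own delay interval is bounded; the weights and delays themselves may be unbounded. No balance or connectivity condition is imposed. Agents know their own values without delay, and in discrete time their self-weights are uniformly positive. The proof rests on a second criterion: it suffices that the worst-case accumulated disagreement of the undelayed flow, with all weights multiplied by a small $\theta$, be $o(1/\theta)$. The bound $O(1/\theta)$ does not suffice. As an application, approximately reciprocal networks, including cut-balanced ones, converge with summable velocities under all delays of bounded load. This answers two questions raised by Proskurnikov and Calafiore.
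\end{abstract}

\section{Introduction}

Iterative averaging is the basic mechanism by which autonomous agents reach agreement. Each agent $i$ of a finite set $\V$ holds a number $x_i$ and moves it towards the numbers of the others, either continuously,
\be\label{eq.c0}
\dot x_i(t)=\sum\nolimits_{j\ne i}a_{ij}(t)(x_j(t)-x_i(t)),
\ee
or in discrete steps,
\be\label{eq.d0}
x_i(t+1)=x_i(t)+\sum\nolimits_{j\ne i}a_{ij}(t)(x_j(t)-x_i(t)).
\ee
One would like two agents to agree whenever they interact \emph{persistently}, that is, whenever the weight $a_{ij}\geq0$ is not summable. This is false in general~\cite{Moreau05,MH16}, and much of the theory consists of conditions under which it becomes true.

One group of conditions requires repeated connectivity~\cite{Moreau04,Moreau05} or comparable weights on the arcs of a quasi-strongly connected graph~\cite{SJ13}. Another requires reciprocity: type-symmetry and cut-balance~\cite{HT13,TN14}, their non-instantaneous forms~\cite{MH16}, and the still weaker approximate reciprocity~\cite{PFT22}.

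Robustness to communication delays has been established for one condition at a time. Bounded delays are covered under uniform connectivity~\cite{Moreau04,Muenz11} and under decaying persistent excitation~\cite{CCP26}. They are also covered for reciprocal discrete-time networks whose nonzero weights are uniformly positive~\cite{BHOT05,CB13,PCC20}. Some unbounded delays are treated in~\cite{LLC10}. The work closest to ours is that of Proskurnikov and Calafiore~\cite{PC21}; see also~\cite{PC20,PC23}. Assuming bounded delays and uniformly bounded local integrals of the weights, they prove consensus under aperiodic quasi-strong connectivity (AQSC) and, by a different method, under non-instantaneous type-symmetry with persistent connectivity. In~\cite[Section~V-A]{PC21} they leave two questions open. Does the cut-balance criterion survive delays? Are the velocities $\dot x_i$ of the delayed algorithm summable, at least for type-symmetric weights?

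Behind these questions lies a more general one: \emph{which undelayed criteria are automatically delay-robust?} Some hypothesis is needed, since a unit delay can destroy consensus even for weights in $\{0,1\}$ (see the Appendix). We obtain two results in this direction.

\textbf{First}, delay robustness can be read off from the undelayed flow at low gain (Theorem~\ref{thm.low}). The order of growth required in this test is sharp. It gives positive answers to both questions above, for all approximately reciprocal networks (Theorem~\ref{thm.recip}).

\textbf{Second}, we prove an equivalence that involves no structural assumption (Theorems~\ref{thm.out-c} and~\ref{thm.out-d}). Agreement along persistent arcs survives arbitrary outages of the undelayed network if and only if it survives outages, gain errors and delays together, with a uniform bound on the length of trajectories. Hence every undelayed criterion for such agreement whose hypothesis is preserved by switching the network off is delay-robust.

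In both results the delays are restricted only by a condition on each link separately, which we call \emph{bounded load}. It is weaker than the two boundedness assumptions of~\cite{PC21}.

Several ingredients have known ancestors. Vladimirov, Elsner and Beyn~\cite{VEB00} proved, for arbitrary switching among finitely many matrices, that vanishing steps imply uniformly bounded variation; Lemma~\ref{lem.uniform} is in that spirit, for one fixed signal. The estimate for small delays (Lemma~\ref{lem.small}) is a small-gain argument of the kind used in~\cite{AH83}. We also use the sorted Lyapunov function of~\cite{HT13} and the embedding of discrete time from~\cite{PC21}. The main new step is Lemma~\ref{lem.gain}, which carries a delayed system from low gain to any gain.

Sections~\ref{sec.prelim} and~\ref{sec.setup} give the notation and the problem. The two criteria are stated in Sections~\ref{sec.low} and~\ref{sec.out}, and Section~\ref{sec.ext} contains further consequences. The proofs are in Section~\ref{sec.proof}, followed by a conclusion and an appendix with two counterexamples.

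\section{Preliminaries}\label{sec.prelim}

Let $n=|\V|\geq2$, and let $\mathbf e_i$ be the coordinate vectors of $\r^{\V}$. Inequalities between vectors or matrices are entrywise, and a scalar added to a vector is added to each entry.

A weight matrix is specified by its off-diagonal entries, and all operations on weights refer to these entries. In discrete time, $a_{ii}\dfb1-\sum_{j\ne i}a_{ij}$. We write $|A|\dfb\sum_{i\ne j}|a_{ij}|$. In discrete time all instants are integers, and $\int_s^t$ means the sum over $s,\ldots,t-1$.

The weight $a_{ij}$ belongs to the arc $(j,i)$. Its integral over a set of instants is the \emph{mass} of the arc on that set. An arc of infinite mass on $[0,\infty)$ is \emph{persistent}, and these arcs form the graph $\g_\infty$. The words \emph{connected} and \emph{component} always ignore the directions of arcs.

A \emph{grid} is a sequence $0=t_0<t_1<\ldots$ tending to infinity. Its \emph{windows} are the intervals $I_p\dfb[t_p,t_{p+1})$.

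\section{Problem setup. Absolute convergence}\label{sec.setup}

The delayed versions of~\eqref{eq.c0} and~\eqref{eq.d0} are
\begin{gather}
\dot x_i(t)=\sum\nolimits_{j\ne i}a_{ij}(t)(\hat x^i_j(t)-x_i(t)),\label{eq.c}\\
x_i(t+1)=x_i(t)+\sum\nolimits_{j\ne i}a_{ij}(t)(\hat x^i_j(t)-x_i(t)),\label{eq.d}
\end{gather}
where $\hat x^i_j(t)\dfb x_j(t-h_{ij}(t))$. We refer to either one as the \emph{system $(A,h)$}. Time is continuous unless stated otherwise. The following assumption is in force throughout.

\begin{assum}
The weights are nonnegative and vanish for $t<0$, and the delays take values in $[0,\infty)$. In~\eqref{eq.c} the weights are locally summable and the delays are measurable. In~\eqref{eq.d} the matrices $A(t)$ are stochastic and the delays are integers.
\end{assum}

Discrete-time weights are \emph{strongly aperiodic} if $a_{ii}(t)\geq\eta>0$ for all $i$ and $t$.

A solution is determined by a starting time $s\geq0$ and a bounded Borel \emph{initial function} on $(-\infty,s]$. It is \emph{normalized} if all entries of the initial function lie in $[0,1]$; the solution then stays in $[0,1]^{\V}$. The system \emph{establishes consensus} between $i$ and $j$ if, for every starting time and initial function, $x_i$ and $x_j$ have the same limit. Consensus is \emph{global} if this holds for all pairs.

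\subsection*{Delays of bounded load}

\begin{defn}
The \emph{load} of the system $(A,h)$ is
\[
\mu(A,h)\dfb\sup_{t\geq0,\ i\ne j}\ \int_{t-h_{ij}(t)}^t a_{ij}(\tau)\,d\tau.
\]
The delays have \emph{bounded load} if $\mu(A,h)<\infty$.
\end{defn}

The delay is irrelevant when $a_{ij}(t)=0$ and may then be set to zero. In~\cite{PC21} it is assumed that $h_{ij}\leq\bar h$ and $\sup_t\int_t^{t+\bar h}a_{ij}<\infty$, which implies bounded load. The converse fails. A link of weight $1/(1+t)$ may have delay $t/2$, however fast the other links are, and an undelayed link may have any weight. In discrete time the load is bounded if each link is used a bounded number of times between the sending and the use of a value on that link.

\subsection*{Absolute convergence}

The accumulated disagreement, or \emph{cost}, of $x(\cdot)$ on $[s,t)$ is
\be\label{eq.cost}
J(x;s,t)\dfb\int_s^t\sum_{i\ne j}a_{ij}(\tau)\,|\hat x^i_j(\tau)-x_i(\tau)|\,d\tau.
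\ee
For a solution, it bounds the sum of the total variations of the $x_i$ on that interval.

\begin{defn}
Let $\Gamma(A,h)$ be the supremum of $J(x;s,\infty)$ over all $s\geq0$ and all normalized solutions started at $s$. Put $\Gamma(A)\dfb\Gamma(A,0)$. The system is \emph{absolutely convergent} if $\Gamma(A,h)<\infty$.
\end{defn}

By affine invariance, a solution whose initial values lie in an interval of length $D$ costs at most $\Gamma(A,h)D$.

\begin{lem}\label{lem.conse}
Let a system of bounded load, in continuous or discrete time, be absolutely convergent. Then every solution has finite length and converges. Consensus is established between $i$ and $j$ if and only if they lie in one component of $\g_\infty$.
\end{lem}
\begin{IEEEproof}
Finite cost gives finite length, and hence limits $\bar x_i$. If $(j,i)$ is persistent, bounded load forces $t-h_{ij}(t)\to\infty$. Thus $|\hat x^i_j-x_i|\to|\bar x_j-\bar x_i|$, and this limit is zero because the cost is finite.

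For the converse, choose $s$ so that the non-persistent arcs have total mass $\gamma<1/2$ after $s$. Take as a constant initial function the indicator $v$ of one component. Then $x-v$ solves the system with zero initial function and an input of $L_1$-norm at most $\gamma$. By the Cauchy formula~\eqref{eq.cauchy} or its discrete version, $\|x(t)-v\|_\infty\leq\gamma$ for all $t$.
\end{IEEEproof}

\textbf{Problem.} Find properties of the \emph{undelayed} algorithm that imply absolute convergence for all delays of bounded load.

We also allow the weights to be distorted, both in size and in their timing within windows of bounded mass.

\begin{defn}\label{def.comp}
Let $K\geq1$ and $\ell>0$. The weights $\tilde A$ are \emph{$(K,\ell)$-comparable} to $A$ if, for some grid and all $p$,
\[
\frac1K\int_{I_p}A\leq\int_{I_p}\tilde A\leq K\int_{I_p}A,\qquad\int_{I_p}|\tilde A|\leq\ell.
\]
They are \emph{comparable} to $A$ if this holds for some $K$ and $\ell$.
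\end{defn}

In continuous time, the pointwise bounds $K^{-1}A\leq\tilde A\leq KA$ imply $(K,1)$-comparability, as one sees by choosing a fine grid.

\section{The first criterion: low gain}\label{sec.low}

\begin{thm}\label{thm.low}
Suppose that the undelayed flow~\eqref{eq.c0} satisfies
\be\label{eq.low}
\liminf_{\theta\to0+}\ \theta\,\Gamma(\theta A)=0.
\ee
Then $(\tilde A,h)$ is absolutely convergent whenever $\tilde A$ is comparable to $A$ and $\mu(\tilde A,h)<\infty$.

More precisely, let $\tilde A$ be $(K,\ell)$-comparable to arbitrary weights $A$, and let $\mu(\tilde A,h)\leq\mu$. If some $\theta\in(0,1]$ and $C\geq1$ satisfy
\be\label{eq.low-q}
\Gamma(\theta A)\leq C,\qquad12n^2K(\ell+\mu)\,\theta C\leq1,
\ee
then $\Gamma(\tilde A,h)$ is bounded by a constant that depends only on $n$, $K$, $C$ and $\theta$.
\end{thm}

The small factor $\theta$ appears only in the test. The delayed algorithm runs at its original gain, and its load may be any finite number.

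\begin{rem}
Condition~\eqref{eq.low} cannot be weakened to $\Gamma(\theta A)=O(1/\theta)$. The Appendix gives a four-agent network with this growth and connected $\g_\infty$ that fails to reach consensus when all delays equal $1$.
\end{rem}

\subsection{Reciprocal networks}

For $S\subset\V$, put $F_S(t)\dfb\sum_{i\in S,\,j\notin S}a_{ij}(t)$. The next notion is due to Parasnis, Franceschetti and Touri~\cite{PFT22}.

\begin{defn}
The weights are \emph{approximately reciprocal} if there are $K\geq1$ and $\beta\geq0$ such that
\be\label{eq.recip}
\int_s^tF_{\V\setminus S}\leq K\int_s^tF_S+\beta\qquad\forall S\subset\V,\ \forall t\geq s\geq0.
\ee
\end{defn}

\begin{thm}\label{thm.recip}
Let the weights be approximately reciprocal and $\mu(A,h)\leq\mu$. Then system~\eqref{eq.c} is absolutely convergent, and $\Gamma(A,h)$ is bounded in terms of $n,K,\beta,\mu$ only. In particular, $\dot x_i\in L_1$ for all $i$, and global consensus is established if and only if $\g_\infty$ is connected.

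The same is true if one agent is a leader influenced by nobody, its outgoing weights are arbitrary, and~\eqref{eq.recip} is required only for the network of the other agents. Both statements hold for~\eqref{eq.d} with strongly aperiodic weights, with increments in place of $\dot x_i$ and a bound that also depends on $\eta$.
\end{thm}

\subsection{Comparison with earlier criteria}

Cut-balance~\cite{HT13} is the case $\beta=0$. Non-instantaneous cut-balance~\cite{MH16} requires~\eqref{eq.recip} with $\beta=0$ on the windows of a grid, each of total mass at most $\ell$. This implies~\eqref{eq.recip} on all intervals with $\beta=2\ell$. Non-instantaneous type-symmetry is a special case.

Theorem~\ref{thm.recip} therefore contains Theorems~3 and~4 of~\cite{PC21} and answers the two questions quoted in the Introduction. Unlike the discrete-time reciprocity results of~\cite{BHOT05,CB13}, it allows positive weights to be arbitrarily small and delays to be unbounded. It does not address the averaging inequalities of~\cite{PC20,PCC20}.

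\section{The second criterion: outage tolerance}\label{sec.out}

Condition~\eqref{eq.low} is quantitative. We now derive it from a purely qualitative property.

\begin{defn}
An \emph{outage pattern} is a function $\alpha(t)\in\{0,1\}$, $t\geq0$, with finitely many switchings on each bounded interval. The weights $A$ are \emph{outage-tolerant} if, for every outage pattern $\alpha$, all solutions of the undelayed algorithm with weights $\alpha(t)A(t)$ satisfy
\be\label{eq.agree}
\int_0^\infty\alpha(t)a_{ij}(t)\,dt=\infty\ \Longrightarrow\ x_i(t)-x_j(t)\xrightarrow[t\to\infty]{}0.
\ee
\end{defn}

An outage switches off all links at once. The definition asks for no rate and no uniformity in $\alpha$, and it does not assume that solutions converge. Property~\eqref{eq.agree} together with convergence is known as infinite flow stability~\cite{TN14}.

\begin{thm}\label{thm.out-c}
For any continuous-time weights $A$, the following statements are equivalent.
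\begin{enumerate}[(a)]
\item $A$ is outage-tolerant.
\item $\sup_\alpha\Gamma(\alpha A)<\infty$, where $\alpha$ ranges over all outage patterns.
\item For all $K,\ell,\mu$ there is $C<\infty$ such that $\Gamma(\tilde A,h)\leq C$ whenever $\tilde A$ is $(K,\ell)$-comparable to $\alpha A$ for some outage pattern $\alpha$ and $\mu(\tilde A,h)\leq\mu$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm.out-d}
The same equivalence holds for strongly aperiodic discrete-time weights $A$. In this case, statement (c) is restricted to stochastic $\tilde A$ with $\tilde a_{ii}\geq\eta$, where $\eta>0$ is arbitrary and $C$ may depend on it.
\end{thm}

In discrete time an outage skips a step. The hypothesis then says that every subsequence of $A(0),A(1),\ldots$ produces agreement along its own persistent arcs.

\begin{rem}
Bounded load cannot be replaced in these theorems by any prescribed unbounded growth of the load, however slow. The Appendix shows this for two symmetric agents.
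\end{rem}

\subsection{Transfer of undelayed criteria}

\begin{cor}\label{cor.cone}
Let $\mathcal K$ be a set of weight matrices closed under multiplication by nonnegative numbers. Suppose that every flow~\eqref{eq.c0} with values in $\mathcal K$ satisfies $x_i-x_j\to0$ along its persistent arcs. Then $(A,h)$ is absolutely convergent for all delays of bounded load, provided that either
\begin{enumerate}[(i)]
\item $A(t)\in\mathcal K$ for all $t$, or
\item for some grid, the matrices $\int_{I_p}A$ are uniformly bounded and belong to $\mathcal K$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Weights with values in $\mathcal K$ are outage-tolerant, which settles (i). In case (ii), $A$ is comparable to the function equal on each window to the mean value of $A$ there, and that function takes values in $\mathcal K$.
\end{IEEEproof}

\subsubsection{Aperiodic connectivity}
The AQSC condition of~\cite{PC21} says that the window integrals of $A$ have entries at most $\ell$ and that each contains a directed spanning tree with weights at least $\ve$. Let $\mathcal K$ consist of the nonnegative multiples of such matrices.

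Weights with values in $\mathcal K$ are either summable, in which case no arc is persistent, or AQSC. To see the latter, choose windows of total mass $1$ and apply the pigeonhole principle to the finitely many trees. The undelayed case of~\cite[Theorem~1]{PC21} states that AQSC implies global consensus, so Corollary~\ref{cor.cone} applies. A finite initial interval does not matter, by Lemma~\ref{lem.pert}. Thus AQSC implies global consensus with finite length under all delays of bounded load.

\subsubsection{One-sided reciprocity}
The corollary also covers networks that need not be reciprocal or AQSC. Consider a chain of agents $1,\ldots,n$ whose only weights are $f_i=a_{i+1,i}$ and $b_i=a_{i,i+1}$, with $b_i(t)\leq Kf_i(t)$ and $K\geq1$. Put $\delta_i=x_{i+1}-x_i$ and $w_i=(K+1)^n-(K+1)^i$. Without delays, $V=\sum_{i<n}w_i|\delta_i|$ satisfies
\[
\begin{aligned}
\dot V&\leq\sum\nolimits_{i<n}\big[(w_{i-1}-w_i)b_i-(w_i-w_{i+1})f_i\big]|\delta_i|\\
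&\leq-\sum\nolimits_{i<n}f_i|\delta_i|.
\end{aligned}
\]
The undelayed cost is therefore finite. By Lemma~\ref{lem.conse} and Corollary~\ref{cor.cone}, the chain is absolutely convergent under all delays of bounded load.

\section{Further extensions}\label{sec.ext}

\subsection{Disturbances}
Absolute convergence gives a finite $L_1$-gain. If a summable input $f$ is added to~\eqref{eq.c} and the initial values span an interval of length $D$, then Lemma~\ref{lem.pert} yields
\[
\int_s^\infty\|\dot x\|_1\leq\Gamma(A,h)D+(\Gamma(A,h)+1)\int_s^\infty\|f\|_1.
\]

\subsection{Nonlinear couplings}
Let $x_i\in\r^m$ and
\[
\dot x_i=\sum\nolimits_{j\ne i}a_{ij}(t)\,\psi_{ij}(\hat x^i_j,x_i)\,(\hat x^i_j-x_i),
\]
where the $\psi_{ij}$ are continuous and positive. Assume~\eqref{eq.low} and bounded load. The proofs below show that~\eqref{eq.low} holds for approximately reciprocal and for outage-tolerant weights.

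Along a solution, each coordinate solves~\eqref{eq.c} with weights $a_{ij}\psi_{ij}$. The solution is thus bounded, so these weights are within a constant factor of $a_{ij}$. By Theorem~\ref{thm.low} and Lemma~\ref{lem.conse}, the solution has finite length, and agents in one component of $\g_\infty$ have the same limit.

\subsection{Convergence rate for bounded delays}
Let $h_{ij}\leq\bar h$ and $\Gamma(A,h)\leq C$, with $C\geq1$. Let $D(t)$ be the non-increasing diameter of the set of all agents' values on $[t-\bar h,t]$. Take instants $s\leq\tau_0<\tau_1<\ldots$ at least $\bar h$ apart, such that the arcs of mass at least $\ve$ on each $[\tau_k,\tau_{k+1}]$ connect all agents. Then
\[
D(\tau_{2Nk})\leq2^{-k}D(\tau_0),\qquad N\dfb\lceil2C(1+n/\ve)\rceil.
\]
Indeed, one of the first $N$ disjoint pairs of intervals costs at most $CD(\tau_0)/N$. Apply Lemma~\ref{lem.settle} to this pair and iterate. No upper bound on the masses of the intervals is needed.

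\section{Technical proofs}\label{sec.proof}

At low gain, both retiming and delays are small perturbations (Subsection~\ref{sub.small}). Subsection~\ref{sub.gain} then restores the original gain.

\subsection{Basic properties}

Add a locally summable input $f_i$ to the right-hand side of~\eqref{eq.c}, and put $E_i(t,\tau)=\exp(-\int_\tau^t\sum_{j\ne i}a_{ij})$. The equation becomes
\[
x_i(t)=E_i(t,s)x_i(s)+\int_s^tE_i(t,\tau)\Big[\sum_{j\ne i}a_{ij}\hat x^i_j+f_i\Big](\tau)\,d\tau.
\]
The Picard iterations for this Volterra equation converge uniformly on bounded intervals, whether or not the delays are bounded. Hence the solution exists, is unique, and depends \emph{monotonically} on the initial function and the input. Constants are solutions when $f=0$.

Let the $k$th column of the evolutionary matrix $U(\cdot,\tau)$ be the unforced solution that equals $\mathbf e_k$ at time $\tau$ and zero before $\tau$. Its entries lie in $[0,1]$. Fubini's theorem and uniqueness give the Cauchy formula
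\be\label{eq.cauchy}
x(t)=x^0(t)+\int_s^tU(t,\tau)f(\tau)\,d\tau,
\ee
where $x^0$ is the unforced solution with the same initial function.

\begin{lem}\label{lem.pert}
Let $\Gamma(A,h)\leq C$, in continuous or discrete time.
\begin{enumerate}[(i)]
\item A solution with input $f$ and initial values in an interval of length $D$ costs at most $C(D+\int_s^\infty\|f\|_1)$.
\item If $\int_0^\infty|\tilde A-A|\leq\gamma$, then $\Gamma(\tilde A,h)\leq C+(C+1)\gamma$.
\item The bound $C$ remains valid if $A$ is set to zero outside a time interval.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The cost is a seminorm of $x(\cdot)$, and the solution $U(\cdot,\tau)f(\tau)$ costs at most $C\|f(\tau)\|_1$. Thus (i) follows from~\eqref{eq.cauchy}, or its discrete version, and Tonelli's theorem.

A normalized solution of $(\tilde A,h)$ solves $(A,h)$ with an input of norm at most $\gamma$. Its costs with respect to $A$ and $\tilde A$ differ by at most $\gamma$, which gives (ii). In (iii), a solution does not move outside the interval and solves $(A,h)$ inside it.
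\end{IEEEproof}

\begin{lem}\label{lem.settle}
Let $y$ solve~\eqref{eq.c} from time $s\leq\tau_0<\tau_1<\tau_2$. Suppose that each arc $(j,i)$ of some graph connecting all agents has mass at least $\ve$ on $[\tau_1,\tau_2]$ and satisfies $t-h_{ij}(t)\geq\tau_0$ there. Then all values $y_i(t)$ with $t\in[\tau_0,\tau_2]$ lie in one interval of length $(1+(n-1)/\ve)J(y;\tau_0,\tau_2)$.
\end{lem}
\begin{IEEEproof}
Write $J$ for this cost. The ranges of the $y_i$ on $[\tau_0,\tau_2]$ are intervals of total length at most $J$. For each of the given arcs there is $t\in[\tau_1,\tau_2]$ with $|\hat y^i_j(t)-y_i(t)|\leq J/\ve$. The ranges of $y_i$ and $y_j$ are therefore at distance at most $J/\ve$. Sum these bounds along a path.
\end{IEEEproof}

\subsection{Two small perturbations}\label{sub.small}

\begin{lem}\label{lem.window}
Let $C\geq1$. Suppose that $B$ and $B'$ have the same integrals $B_p$ over the windows of a grid, and that $|B_p|\leq\sigma\dfb1/(6C)$. If $\Gamma(B)\leq C$, then $\Gamma(B')\leq5C$. The conclusion also holds if the bound $C$ is assumed instead for the recursion~\eqref{eq.d0} with weights $B_0,B_1,\ldots$
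\end{lem}
\begin{IEEEproof}
Consider the flow $B$ on $I_p$, started from $v$. Let $\Phi_pv$ be its final state and $J_p(v)$ its cost. Let $R_pv$ and $S_p(v)$ be the result and the cost of one step of~\eqref{eq.d0} with weights $B_p$. During the window, each difference $x_j-x_i$ stays within $J_p(v)$ of $v_j-v_i$. Hence
\be\label{eq.euler}
|J_p(v)-S_p(v)|\leq\sigma J_p(v),\quad\|\Phi_pv-R_pv\|_1\leq\sigma J_p(v).
\ee
Under the alternative hypothesis, put $\Phi_p=R_p$ and $J_p=S_p$, so that~\eqref{eq.euler} is trivial. The corresponding quantities $\Phi'_p,J'_p$ for the flow $B'$ also satisfy~\eqref{eq.euler}. Therefore
\[
J'_p(v)\leq2J_p(v),\qquad\|\Phi'_pv-\Phi_pv\|_1\leq3\sigma J_p(v).
\]

Take a normalized solution of the flow $B'$. Let $t_q$ be the first grid point not earlier than its start, and let $v_p$ be its state at $t_p$. Then $v_{p+1}=\Phi_pv_p+u_p$ with $\|u_p\|_1\leq3\sigma J_p(v_p)$. Each $J_p$ is a seminorm, so superposition gives, for every finite $P$,
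\[
\Sigma\dfb\sum\nolimits_{p=q}^PJ_p(v_p)\leq C(1+3\sigma\Sigma).
\]
Thus $\Sigma\leq2C$, and the solution costs at most $\sigma+4C\leq5C$.
\end{IEEEproof}

\begin{lem}\label{lem.small}
If $\Gamma(B)\leq C$ and $\mu(B,h)\leq\sigma\dfb1/(2n^2(C+1))$, then $\Gamma(B,h)\leq2C+1$.
\end{lem}
\begin{IEEEproof}
Let $x$ be a normalized solution of $(B,h)$ started at $s$, and put $J=J(x;s,T)<\infty$. For any $\tau$, the arc $(j,i)$ has mass at most $\sigma$ on the set
\[
Q_{ij}(\tau)\dfb\{t\geq\tau:\ t-h_{ij}(t)<\tau\},
\]
because $\int_\tau^tb_{ij}\leq\sigma$ for every $t$ in this set. For $t\in[s,T]$,
\[
|\hat x^i_j(t)-x_j(t)|\leq\mathbf1_{Q_{ij}(s)}(t)+\int_s^T\mathbf1_{Q_{ij}(\tau)}(t)\,|\dot x_j(\tau)|\,d\tau.
\]
Multiplying by $b_{ij}(t)$, integrating and summing, we obtain
\[
R\dfb\int_s^T\sum_{i\ne j}b_{ij}|\hat x^i_j-x_j|\leq n^2\sigma(1+J).
\]
On $[s,T]$, the function $x$ solves the undelayed flow with an input of norm at most $R$. Its delayed and undelayed costs differ by at most $R$. By Lemma~\ref{lem.pert}(i),
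\[
J\leq C(1+R)+R\leq C+(1+J)/2.
\]
Hence $J\leq2C+1$ for every $T$.
\end{IEEEproof}

\subsection{Changing the gains}\label{sub.gain}

The perturbation in the next lemma is not small: $K$ is arbitrary.

\begin{lem}\label{lem.gain}
For all $n$, $K\geq1$ and $C$ there is $C'<\infty$ with the following property. If a network of at most $n$ agents satisfies
\[
K^{-1}B(t)\leq A(t)\leq KB(t),\quad\mu(B,h)\leq\tfrac14,\quad\Gamma(B,h)\leq C,
\]
then $\Gamma(A,h)\leq C'$.
\end{lem}
\begin{IEEEproof}
Fix $n$ and $K$; we may assume $C\geq1$. Call $(y,x)$ a \emph{matched pair} if $y$ and $x$ are normalized solutions of $(B,h)$ and $(A,h)$, respectively, with the same starting time and initial function. We prove the following statement by induction on $m$.

\emph{For every $C$ there are $C'$ and a function $M:(0,1)\to[1,\infty)$ such that, if the hypotheses hold and $B$ vanishes outside a set $H$ of at most $m$ arcs, then $\Gamma(A,h)\leq C'$ and every matched pair satisfies}
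\be\label{eq.dom}
y(t)\leq\ve+M(\ve)\,x(t)\qquad\forall t,\ \forall\ve\in(0,1).
\ee

For $m=0$ there is no cost and $y=x$. Let $m\geq1$. The components of $H$ evolve independently, so we may assume that $H$ connects all agents, at the price of a factor $n$ in $C'$. All constants and functions constructed below depend only on $n,K,C,m$.

Given a starting time $s_0$, let $s_k$ be the first instant at which every arc of $H$ has $B$-mass at least $1/2$ on $[s_{k-1},s_k]$. If there is no such instant, put $s_k=s_{k+1}=\ldots=\infty$. Call this interval the $k$th \emph{round}. Local summability gives $s_k\to\infty$. The rounds have two properties.
\begin{itemize}
\item[(R1)] In each round, finite or not, some arc of $H$ has $B$-mass at most $1/2$.
\item[(R2)] If $s_k<\infty$, then $t-h_{ij}(t)>s_{k-1}$ for all $t\geq s_k$ and $(j,i)\in H$, since the load is at most $1/4$. In both systems, the evolution after $s_k$ thus depends only on the values in round $k$ and stays within their range.
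\end{itemize}

\textbf{Step 1: one round.} Fix a round, with left endpoint $\tau_0$, and an arc $(j,i)$ given by (R1). Obtain $B^0$ and $A^0$ by setting the weights to zero on this arc and outside the round. Lemma~\ref{lem.pert} gives $\Gamma(B^0,h)\leq2C+1$. The induction hypothesis applies to $B^0,A^0$ and provides a constant $C_0$ and a function $M_0$. By Lemma~\ref{lem.pert}(ii), a normalized solution of $(A,h)$ costs at most
\be\label{eq.roundcost}
C_1\dfb C_0+(C_0+1)K
\ee
during the round.

Let $(y,x)$ be a matched pair started at $\tau_0$. Let $y^0,x^0$ be the solutions of $(B^0,h),(A^0,h)$ with the same initial function, and let $U_B,U_A$ be the evolutionary matrices of these two systems. During the round,
\begin{align}
y(t)&\leq y^0(t)+\int_{\tau_0}^tU_B(t,\tau)\mathbf e_i\,b_{ij}(\tau)\hat y^i_j(\tau)\,d\tau,\label{eq.up}\\
e^Kx(t)&\geq x^0(t)+\int_{\tau_0}^tU_A(t,\tau)\mathbf e_i\,a_{ij}(\tau)\hat x^i_j(\tau)\,d\tau.\label{eq.down}
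\end{align}
Inequality~\eqref{eq.up} is~\eqref{eq.cauchy} with the nonpositive input $-b_{ij}y_i\mathbf e_i$ dropped. To prove~\eqref{eq.down}, put $\gamma(t)=\int_{\tau_0}^ta_{ij}\leq K$ in the round and $\gamma=0$ earlier, and let $w=e^\gamma x$. Since $\gamma$ is non-decreasing and $x\geq0$, every agent $p$ satisfies
\[
\dot w_p\geq\sum\nolimits_{q\ne p}a^0_{pq}(\hat w^p_q-w_p)+(\mathbf e_i)_p\,a_{ij}\hat x^i_j.
\]
Now~\eqref{eq.cauchy} gives~\eqref{eq.down}.

Suppose that $y\leq\delta+Lx$ up to the end of the round, with $\delta\leq1\leq L$. This is true for $\delta=L=1$. Put $\ve=\delta/6$. The induction hypothesis gives
\[
y^0\leq\ve+M_0(\ve)x^0,\qquad U_B\mathbf e_i\leq\ve+M_0(\ve)U_A\mathbf e_i.
\]
Also $U_B\mathbf e_i\leq1$ and $\hat y^i_j\leq\delta+\min\{1,L\hat x^i_j\}$. Hence
\[
U_B\mathbf e_i\,\hat y^i_j\leq\delta+\ve+LM_0(\ve)\,U_A\mathbf e_i\,\hat x^i_j.
\]
Insert this into~\eqref{eq.up}, and use $\int b_{ij}\leq1/2$, $b_{ij}\leq Ka_{ij}$ and~\eqref{eq.down}. The result is
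\[
y\leq\ve+\frac{\delta+\ve}2+Ke^KLM_0(\ve)\,x=\frac34\delta+L'x,
\]
where $L'=Ke^KLM_0(\delta/6)$. This also holds before the round, where $y=x$. Iterating makes $\delta$ arbitrarily small. Thus~\eqref{eq.dom} holds over one round with some function $M_1$.

\textbf{Step 2: finitely many rounds.} Let $(y,x)$ be a matched pair started at $s_0$. Suppose that~\eqref{eq.dom} holds up to $s_r<\infty$ with a function $M_r$. Let $z$ be the solution of $(A,h)$ started at $s_r$ whose initial function is the past of $y$. By Step~1 and monotonicity, in round $r+1$,
\[
y\leq\ve/2+M_1(\ve/2)z,\qquad z\leq\ve'+M_r(\ve')x.
\]
The choice $\ve'=\ve/(2M_1(\ve/2))$ gives~\eqref{eq.dom} up to $s_{r+1}$, with $M_{r+1}(\ve)=M_1(\ve/2)M_r(\ve')$.

\textbf{Step 3: the solution $y$ settles.} Suppose that $s_{2N}<\infty$. One of the $N$ intervals $[s_{2k-2},s_{2k}]$, $k\leq N$, contributes at most $C/N$ to the cost of $y$. By (R2), Lemma~\ref{lem.settle} applies to it with mass bound $1/2$. Using (R2) again, we find that all values of $y$ on $[s_{2N-1},\infty)$ lie in one interval of length $2nC/N$.

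\textbf{Step 4: proof of~\eqref{eq.dom}.} Given $\ve$, take $N=\lceil4nC/\ve\rceil$ and $M(\ve)=M_{2N}(\ve/2)$. If $s_{2N}=\infty$, Step~2 suffices. Otherwise, by Step~3, the values of $y$ after $s_{2N-1}$ lie in some interval $[\Lambda-\ve/2,\Lambda]$. Step~2 then gives
\[
x\geq(\Lambda-\ve)/M(\ve)
\]
throughout round $2N$. By (R2), this bound holds at all later times. Hence $y\leq\Lambda\leq\ve+M(\ve)x$ after $s_{2N}$ as well.

\textbf{Step 5: the cost of $x$.} Take $N=\lceil8nC\rceil$ and $\kappa=1/(8M(1/4))$. By~\eqref{eq.roundcost}, the first $2N$ rounds cost at most $2NC_1$. Suppose they are all finite. By Step~3, either $y\geq3/8$ throughout round $2N$, or $1-y\geq3/8$ throughout it.

Apply~\eqref{eq.dom} with $\ve=1/4$ to the matched pair $(y,x)$ or $(1-y,1-x)$. It shows that the values of $x$ in round $2N$ lie in $[\kappa,1]$ or in $[0,1-\kappa]$. By (R2), we may restart $x$ at $s_{2N}$ with an initial function in an interval of length $1-\kappa$. Rescaling and repeating the argument gives
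\[
\Gamma(A,h)\leq2NC_1\sum\nolimits_{k\geq0}(1-\kappa)^k=2NC_1/\kappa.
\]
This completes the induction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.low}}

Condition~\eqref{eq.low} allows us to satisfy~\eqref{eq.low-q} with $C=\max\{1,\Gamma(\theta A)\}$, so it suffices to prove the second statement. On each window of the grid from Definition~\ref{def.comp}, put
\[
b_{ij}(t)\dfb\theta\,\tilde a_{ij}(t)\,\frac{\int_{I_p}a_{ij}}{\int_{I_p}\tilde a_{ij}},
\]
reading $0/0$ as $1$. Then $B$ has the same window integrals as $\theta A$, and $(\theta/K)\tilde A\leq B\leq\theta K\tilde A$.

Each window has $B$-mass at most $\theta K\ell\leq1/(6C)$, so Lemma~\ref{lem.window} gives $\Gamma(B)\leq5C$. Next,
\[
\mu(B,h)\leq\theta K\mu\leq\frac1{12n^2C}\leq\frac1{2n^2(5C+1)}<\frac14.
\]
Lemma~\ref{lem.small} gives $\Gamma(B,h)\leq11C$. Lemma~\ref{lem.gain}, with $K/\theta$ in place of $K$, now bounds $\Gamma(\tilde A,h)$. $\blacksquare$

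\subsection{Embedding of discrete time}\label{sub.embed}

We use the construction of~\cite[Section~VII-E]{PC21}. Consider~\eqref{eq.d} with $a_{ii}\geq\eta$, and put
\[
c_i(k)\dfb\frac{-\ln a_{ii}(k)}{1-a_{ii}(k)}\in[1,1/\eta],
\]
with $c_i(k)=1$ if $a_{ii}(k)=1$. For $t\in[k,k+1)$, let
\[
a^c_{ij}(t)\dfb c_i(k)a_{ij}(k),\qquad h^c_{ij}(t)\dfb t-k+h_{ij}(k).
\]
The received values are constant on $[k,k+1)$. Direct integration shows that each solution of~\eqref{eq.d} is the restriction to integers of a solution of $(A^c,h^c)$ with the same range of initial values.

The discrete cost of step $k$ exceeds the continuous cost of $[k,k+1)$ by at most the sum of the variations of the $x_i$ there. Consequently,
\be\label{eq.embed}
\Gamma(A,h)\leq2\Gamma(A^c,h^c),\quad\mu(A^c,h^c)\leq\frac{\mu(A,h)+1}\eta.
\ee

\subsection{Proof of Theorem~\ref{thm.recip}}

We first bound the undelayed cost when $\beta$ is small. Let $m\leq n$ be the number of agents other than the leader, and let $d_i\geq0$ be the weights they give to the leader. If there is no leader, $d_i=0$. Below, the sets $S$ and their complements $S^c$ consist of these $m$ agents.

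Consider first a solution for which the leader's value is $0$ and the other values lie in $[0,1]$. Sort the latter as $z_1\geq\ldots\geq z_m$, and let $S_k$ be the set of agents in the first $k$ positions. Put
\[
w_m=1,\quad w_k=K(w_{k+1}+1)+1,\quad V=\sum\nolimits_kw_kz_k.
\]
With $W\dfb(3K)^n$, we have $0\leq V\leq W$ and $w_k+1\leq W$. The function $V$ is absolutely continuous. At almost every instant, agents with equal values have equal derivatives, so $\dot V$ can be computed with any sorting.

Write each difference of values as a sum of consecutive gaps $\Delta_k=z_k-z_{k+1}$. The integrand $\rho$ of~\eqref{eq.cost} and the derivative of $V$ satisfy
\[
\begin{aligned}
\rho&=\sum\nolimits_{k<m}\Delta_k(F_{S_k^c}+F_{S_k})+\sum\nolimits_id_ix_i,\\
\dot V&\leq\sum\nolimits_{k<m}\Delta_k(w_{k+1}F_{S_k^c}-w_kF_{S_k})-\sum\nolimits_id_ix_i.
\end{aligned}
\]
For a nonempty proper subset $S$, define
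\[
r_S=F_{S^c}-KF_S,\quad g_S=\max\Big\{0,\min_{i\in S}x_i-\max_{j\in S^c}x_j\Big\}.
\]
Note that $g_{S_k}=\Delta_k$ and that $g_S=0$ for all other sets. Adding the two relations, we get
\be\label{eq.lyap}
\dot V+\rho\leq\sum\nolimits_S(w_{|S|+1}+1)\,g_Sr_S.
\ee

Fix $T$ and write $J=J(x;s,T)$. Put $q(t)=\max_{t\leq t'\leq T}\int_t^{t'}r_S$. This function is absolutely continuous, $0\leq q\leq\beta$ by~\eqref{eq.recip}, and $r_S\leq-\dot q$ almost everywhere. Moreover, $0\leq g_S\leq1$, and the variation of $g_S$ on $[s,T]$ is at most $J$. Integration by parts gives
\[
\int_s^Tg_Sr_S\leq-\int_s^Tg_S\dot q\leq\beta(1+J).
\]
Integrating~\eqref{eq.lyap}, we obtain $J\leq W+2^nW\beta(1+J)$. If $2^{n+1}W\beta\leq1$, then $J\leq2W+1$.

After the leader's value is subtracted, any normalized solution is a difference of two solutions of the kind just considered. The weights $\theta A$ satisfy~\eqref{eq.recip} with constants $K$ and $\theta\beta$. Hence, for arbitrary $\beta$,
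\[
\Gamma(\theta A)\leq4W+2\quad\text{whenever}\quad2^{n+1}W\beta\,\theta\leq1.
\]
Since $A$ is $(1,1)$-comparable to itself, \eqref{eq.low-q} can be met with $\theta$ depending only on $n,K,\beta,\mu$. Theorem~\ref{thm.low} and Lemma~\ref{lem.conse} complete the continuous-time case.

In discrete time, $A^c$ satisfies~\eqref{eq.recip} with constants $K/\eta$ and $(\beta+2n)/\eta$. The claim follows from~\eqref{eq.embed}. $\blacksquare$

\subsection{Proofs of Theorems~\ref{thm.out-c} and~\ref{thm.out-d}}

In both theorems, (c) implies (a): take $\tilde A=\alpha A$ and $h=0$, and use Lemma~\ref{lem.conse}. The next lemma shows that (a) implies (b).

\begin{lem}\label{lem.uniform}
In continuous or discrete time, outage-tolerant weights satisfy $\sup_\alpha\Gamma(\alpha A)<\infty$.
\end{lem}
\begin{IEEEproof}
For a set $H$ of arcs, let $A_H$ be obtained by deleting the arcs outside $H$, which we call \emph{foreign}. Let $\mathcal O_H$ be the set of patterns $\alpha$ for which each foreign arc has $\alpha A$-mass at most $2$. We prove by induction on $|H|$ that
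\be\label{eq.PH}
\sup\{\Gamma(\alpha A_H):\ \alpha\in\mathcal O_H\}<\infty.
\ee
This is trivial for $H=\emptyset$, and it is the lemma when $H$ contains all arcs.

\textbf{Step 1: the cost of a round.} Let $d(v)$ be the largest difference between two entries of $v$ in the same component of $H$. Along a solution with weights $\alpha A_H$, the function $d$ does not increase. Subtracting a constant on each component gives another solution with the same cost.

In this proof, a round ends as soon as every arc of $H$ has gained $\alpha A$-mass at least $1$ in it. In each round, including a final infinite one, some arc $(j,i)\in H$ has mass at most $2$; this allows for the overshoot in discrete time. If $\alpha\in\mathcal O_H$, its restriction to the round thus belongs to $\mathcal O_{H\setminus\{(j,i)\}}$. By the induction hypothesis and Lemma~\ref{lem.pert}(ii), a round started from $v$ costs at most $C_1d(v)$, with $C_1$ independent of $\alpha$ and of the round.

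\textbf{Step 2: reduction to a contraction property.} We claim:

\emph{(A) There exist $N$, $T$ and $\gamma>0$ such that, for every pattern $\alpha$, the algorithm with weights $\alpha A_H$ at least halves $d$ over any $N$ consecutive finite rounds that lie after $T$ and in which the foreign arcs have total $\alpha A$-mass at most $\gamma$.}

Assume (A), and let $\alpha\in\mathcal O_H$. A normalized solution costs at most $\int_0^T|A|$ before $T$. Divide the rest of its evolution into blocks of $N$ rounds. At most $2n^2/\gamma$ blocks have foreign mass greater than $\gamma$, and every other complete block halves $d$. These blocks together cost at most $NC_1(2+2n^2/\gamma)$, which proves~\eqref{eq.PH}.

\textbf{Step 3: proof of (A).} Suppose that (A) is false. Given $m$, take $\gamma=2^{-m}$. Take $N$ so large that any $N$ points of $[0,1]^{\V}$ include two at $\|\cdot\|_\infty$-distance at most $2^{-m}$.

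Arbitrarily late, there is a block on which some solution violates (A). Normalize this solution so that its values lie in $[0,1]$ and initially $d=1$. Then $d>1/2$ throughout the block, and the states at the ends of two different rounds are $2^{-m}$-close. Restoring the foreign arcs between these two instants changes the later state by at most $2^{-m}$, by the Cauchy formula.

We thus obtain successive disjoint intervals $\mathcal I_m$ tending to infinity, patterns $\alpha_m$ supported on them, and vectors $v_m\in[0,1]^{\V}$ with the following properties:
\begin{itemize}
\item each arc of $H$ has $\alpha_mA$-mass at least $1$;
\item the foreign arcs have total $\alpha_mA$-mass at most $2^{-m}$;
\item $d(v_m)\geq1/2$ and $\|\Psi_mv_m-v_m\|_\infty\leq2\cdot2^{-m}$, where $\Psi_m$ is the stochastic transition matrix of $\alpha_mA$ over $\mathcal I_m$.
\end{itemize}
Pass to a subsequence and renumber it so that $\|v_m-v\|_\infty\leq2^{-m}$ for some $v$. The listed bounds remain true. Then $d(v)\geq1/2$ and $\|\Psi_mv-v\|_\infty\leq4\cdot2^{-m}$.

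Let $\alpha=\sum_{m\geq6}\alpha_m$. This is an outage pattern, and the persistent arcs of $\alpha A$ are exactly those of $H$. Stochastic matrices do not expand $\|\cdot\|_\infty$. Hence, at the end of each $\mathcal I_m$, the solution started from $v$ is within $\sum_{k\geq6}4\cdot2^{-k}=1/8$ of $v$. So $d\geq1/4$ at these instants, whereas~\eqref{eq.agree} requires $d\to0$. This contradiction proves (A).
\end{IEEEproof}

It remains to derive (c) from (b). Let $C\geq1$ bound $\Gamma(\alpha A)$ for all patterns, and fix a pattern $\alpha$.

\subsubsection{Continuous time}
We use the Hobby--Rice theorem~\cite{HR65}: for summable functions $f_1,\ldots,f_r$ on a bounded interval, there is a step function $u$ with values $\pm1$ and at most $r$ sign changes such that $\int uf_k=0$ for all $k$. Multiplication by $(1+u)/2$ then halves all the integrals $\int f_k$.

Choose a grid with $\int_{I_p}|A|\leq1/(6C)$, and let $\theta=2^{-k}$. Applying the theorem $k$ times on each window yields an outage pattern $\alpha'$ with
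\[
\int_{I_p}\alpha'A=\theta\int_{I_p}\alpha A\qquad\forall p.
\]
Since $\Gamma(\alpha'A)\leq C$, Lemma~\ref{lem.window} gives $\Gamma(\theta\alpha A)\leq5C$. Apply Theorem~\ref{thm.low} to $\alpha A$, with $k$ large enough for~\eqref{eq.low-q}. Neither $k$ nor the resulting bound depends on $\alpha$, which proves (c). $\blacksquare$

\subsubsection{Discrete time}
Let $\xi(0),\xi(1),\ldots$ be independent random variables equal to $1$ with probability $\theta$ and to $0$ otherwise. Let $x$ solve~\eqref{eq.d0} with weights $\xi\alpha A$ from a fixed initial vector in $[0,1]^{\V}$. Each realization costs at most $C$.

Since $\xi(t)$ is independent of $x(t)$, the mean $\bar x=\mathbb Ex$ solves~\eqref{eq.d0} with weights $\theta\alpha A$, and
\[
\theta|\bar x_j(t)-\bar x_i(t)|\leq\mathbb E\big[\xi(t)\,|x_j(t)-x_i(t)|\big].
\]
Hence the recursion with weights $\theta\alpha A$ also has cost bound $C$.

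Put $B(t)=\alpha(\lfloor t\rfloor)A(\lfloor t\rfloor)$. Since $|A(k)|\leq n$, the second part of Lemma~\ref{lem.window} gives $\Gamma(\theta B)\leq5C$ for all $\theta\leq1/(6nC)$. If $(\tilde A,h)$ is as in (c), its embedding $\tilde A^c$ is $(K/\eta,\ell/\eta)$-comparable to $B$. Theorem~\ref{thm.low} and~\eqref{eq.embed} now bound $\Gamma(\tilde A,h)$ independently of $\alpha$. $\blacksquare$

\section{Conclusion}

Delay robustness of a linear averaging algorithm can be certified without analyzing a delay equation. It suffices to show that the undelayed cost at gain $\theta$ is $o(1/\theta)$, or that persistent neighbors agree under every outage pattern. Either property gives convergence with finite length under all delays of bounded load, with uniformly positive self-weights required in discrete time.

These results do not characterize consensus for a single signal without outages, since neither of the two properties is claimed to be necessary there. The constants produced by Lemma~\ref{lem.gain} grow very quickly with the number of arcs, and the bound in Lemma~\ref{lem.uniform} is not constructive. We leave open the problem of finding realistic bounds.

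\appendices
\section{Discussion of the assumptions}

\subsection{The threshold in Theorem~\ref{thm.low}}

Take four agents, and let period $k=1,2,\ldots$ consist of two phases. In the first phase, of length $k+3$, only $a_{21}=a_{34}=1$ are nonzero. In the second, of length $1$, the graph is the undirected path $1-2-3-4$ with unit weights. The persistent graph is this path.

Consider the undelayed flow with weights $\theta A$, $\theta\leq1$. Every agent is within distance $2$ of agent $2$ in the path. The second column of the transition matrix of a second phase is therefore at least $c\theta^2$, where $c=e^{-2}/2$. Each period thus multiplies $\max x-\min x$ by at most $1-c\theta^2$. For a normalized solution with any starting time,
\[
X\dfb\int\theta a_{23}|x_3-x_2|\leq\theta+\frac1{c\theta}.
\]
Furthermore,
\[
\frac d{dt}|x_2-x_1|\leq-\theta(a_{12}+a_{21})|x_2-x_1|+\theta a_{23}|x_3-x_2|.
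\]
The arcs between agents $1$ and $2$ hence cost at most $1+X$, and likewise for agents $3$ and $4$. So $\Gamma(\theta A)=O(1/\theta)$. In particular, the undelayed flow is absolutely convergent and establishes global consensus.

Now let $\theta=1$ and $h_{ij}\equiv1$, and take the constant initial function $(0,0,1,1)$. In the first phase of period $k$, the value $x_1$ is constant, and after one time unit agent $2$ receives this constant. During the last time unit of the phase, therefore, $|x_2-x_1|\leq e^{-k-1}$. These are the only values of $x_2$ that agent $1$ receives in the second phase. It follows that
\[
x_1(t)\leq\sum\nolimits_{k\geq1}e^{-k-1}<1/4\qquad\forall t.
\]
By symmetry $x_4(t)>3/4$, and consensus fails. The example also shows that outage tolerance in Theorem~\ref{thm.out-c} cannot be replaced by absolute convergence of the undelayed flow alone.

\subsection{Unbounded load}

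We adapt the example in the appendix of~\cite{PC21}. Let $\varphi\geq0$ be any non-decreasing unbounded function. Choose successive disjoint intervals $[T_k,T_k+k+1)$, $k\geq1$, with $\varphi(T_k)\geq k+1$. For two agents, put $a_{12}=a_{21}=1$ and $h_{12}(t)=h_{21}(t)=t-T_k$ on the $k$th interval. Set the weights and delays to zero elsewhere.

These weights are outage-tolerant, because without delays $x_1-x_2$ decays at rate $2\alpha a_{12}$. Also $\int_{t-h_{ij}(t)}^ta_{ij}\leq\varphi(t)$ for all $t$. With the delays, however, the $k$th interval multiplies $x_1-x_2$ by $-(1-2e^{-k-1})$. The product of the absolute values of these factors is positive, so the agents do not reach consensus. In discrete time, take integer $T_k$ and weights $1/2$; the factors become $-(1-2^{-k})$, with the same conclusion.

\begin{thebibliography}{99}

\bibitem{Moreau05} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp.~169--182, 2005.

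\bibitem{MH16} S.~Martin and J.~M. Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016; arXiv:1409.8332.

\bibitem{Moreau04} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.

\bibitem{SJ13} G.~Shi and K.~H. Johansson, ``The role of persistent graphs in the agreement seeking of social networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013; arXiv:1112.1338.

\bibitem{HT13} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013; arXiv:1102.2361.

\bibitem{TN14} B.~Touri and A.~Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, pp.~437--448, 2014.

\bibitem{PFT22} R.~Parasnis, M.~Franceschetti, and B.~Touri, ``Towards a Perron--Frobenius theorem for strongly aperiodic stochastic chains,'' arXiv:2204.00573, 2022.

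\bibitem{Muenz11} U.~M\"unz, A.~Papachristodoulou, and F.~Allg\"ower, ``Consensus in multi-agent systems with coupling delays and switching topology,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~12, 2011.

\bibitem{CCP26} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{BHOT05} V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005.

\bibitem{CB13} B.~Charron-Bost, ``Orientation and connectivity based criteria for asymptotic consensus,'' arXiv:1303.2043, 2013.

\bibitem{PCC20} A.~V. Proskurnikov, G.~C. Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' \emph{Annu. Rev. Control}, vol.~49, 2020; arXiv:1910.14465.

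\bibitem{LLC10} X.~Liu, W.~Lu, and T.~Chen, ``Consensus of multi-agent systems with unbounded time-varying delays,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~10, 2010.

\bibitem{PC21} A.~V. Proskurnikov and G.~C. Calafiore, ``Delay robustness of consensus algorithms: Beyond the uniform connectivity (extended version),'' arXiv preprint, May 2021.

\bibitem{PC20} A.~V. Proskurnikov and G.~C. Calafiore, ``New results on delay robustness of consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020; arXiv:2009.02714.

\bibitem{PC23} A.~V. Proskurnikov and G.~C. Calafiore, ``Delay robustness of consensus algorithms: Continuous-time theory,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, 2023.

\bibitem{VEB00} A.~Vladimirov, L.~Elsner, and W.-J. Beyn, ``Stability and paracontractivity of discrete linear inclusions,'' \emph{Linear Algebra Appl.}, vol.~312, pp.~125--134, 2000.

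\bibitem{AH83} F.~V. Atkinson and J.~R. Haddock, ``Criteria for asymptotic constancy of solutions of functional differential equations,'' \emph{J. Math. Anal. Appl.}, vol.~91, pp.~410--423, 1983.

\bibitem{HR65} C.~R. Hobby and J.~R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, pp.~665--670, 1965.

\end{thebibliography}

\end{document}
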